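\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CalDist}{\operatorname{CalDist}}
\newcommand{\LowerCalDist}{\operatorname{LowerCalDist}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Integrality Gap of Calibration Distance:\\
Sharp Joint Order for Any Number of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case gap between calibration distance $C$ and its
fractional relaxation $L$ on sequences with length $T$, at most $m$ distinct
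forecasts, and $K$ possible outcomes. For $K=2$, \citet{wang-yang} proved the
order $T^{1/3}$ when $m$ is unrestricted and left the joint order in $(T,m)$
open. We show that, for all $T,m\geq2$, this order is
\[
 \min\Bigl\{m,\ \sqrt{m\ln(\e+T/m^{3/2})},\ T^{1/3}\Bigr\}.
\]
For each fixed $K\geq3$, under total variation cost, it is
\[
 \min\Bigl\{m,\ \sqrt{m\,T^{1-1/(K-1)}},\ T^{1-K/(K^2-1)}\Bigr\}.
\]
When $m$ is unrestricted, the order is $T^{1-K/(K^2-1)}$ for all $K,T\geq2$,
with constants independent of $K$. In particular, three outcomes give
$\Theta(T^{5/8})$. One hierarchical rounding scheme, analyzed by lattice
transference, proves all the upper bounds.
\end{abstract}

\section{Introduction}

What determines the price of keeping observations whole when a sequence of
forecasts is recalibrated? A repair moves each forecast to a new value, and
each new value must equal the empirical outcome distribution of the
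observations sent there. The calibration distance $C$ is the least total
movement in a repair. The lower calibration distance $L$ allows an observation
to be divided among several values. We write $\Delta^K_{T,m}$ for the
supremum of $C-L$ over inputs with $K$ possible outcomes, length $T$, and at
most $m$ distinct forecasts, and put $\Delta^K_T=\Delta^K_{T,T}$.

\citet[Theorem~2]{qiao-zheng} proved $\Delta^2_T=O(\sqrt T)$.
\citet{wang-yang} obtained the sharp order $\Delta^2_T=\Theta(T^{1/3})$ and
showed that $\sup_T\Delta^2_{T,m}=\Theta(m)$. For a prescribed pair $(T,m)$
with both entries large, their stated bounds are
\begin{equation}\label{eq:previous}
 \Omega\bigl(\min\{\sqrt m,T^{1/3}\}\bigr)\leq\Delta^2_{T,m}
 \leq\min\bigl\{m,\ 36\sqrt m\,(1+\ln T),\ 41T^{1/3}\bigr\}.
\end{equation}
They leave the joint order open, and they list the restriction to binary
outcomes as a limitation. We find the joint order and remove the restriction.

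We prove two results. Theorem~\ref{thm:length} shows that
\[
 \Delta^K_T=\Theta\bigl(T^{1-K/(K^2-1)}\bigr)\qquad(K,T\geq2),
\]
with absolute implied constants. The cube-root law is the case $K=2$. Already
for $K=3$ the gap exceeds the square-root bound of Qiao and Zheng.
Theorem~\ref{thm:joint} gives the order of $\Delta^K_{T,m}$ at every pair
$T,m\geq2$, for each fixed $K$. For example,
$\Delta^2_{m^2,m}=\Theta(\sqrt{m\ln m})$, so neither side
of~\eqref{eq:previous} is tight. For $K\geq3$ a power of $T$ replaces the
logarithm, and a gap linear in $m$ occurs at polynomial length.

The upper proofs pass mass up a dyadic tree on the simplex. Each cell releases
one integer group and sends a remainder to its parent. By lattice
transference, a cell is expensive only if it lies near a rational hyperplane
with small coefficients. A volume estimate bounds the number of such cells, and
different stopping rules for the tree give the different terms of the answer.
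The lower proofs choose the forecasts first and the outcomes afterwards. For
$K\geq3$ the jointly extremal forecasts lie just off those same hyperplanes.
For $K=2$ the hyperplanes are points, and a whole range of scales contributes
equally. This produces the logarithm.

\subsection{Related Work}

The two distances originate in \citet{blasiok}, and their sequence versions are
those of \citet{qiao-zheng}. The closest work is \citet{wang-yang}, from which
we take several ideas. Lemmas~\ref{lem:transfer} and~\ref{lem:compression}
extend their label restoration, transport lifting, and compression arguments to
$K$ outcomes. They also round in integer packets, carrying remainders from left
to right along a Farey grid. That step depends on the order of the line, and we
replace it by the tree construction. Our binary lower construction combines
their Farey centers with their geometric multiplicities and counting criterion.
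They mention a multiscale lower family in supplementary material that we have
not seen, so we claim no priority for this construction. In the binary case,
our main contribution is the upper bound that matches it.

Other recent work concerns different quantities. The online minimax
calibration distance for binary outcomes is $\Theta(\sqrt T)$, by the upper
bound of \citet{qiao-zheng} and the lower bound of \citet{ji-gu}.
\citet{qiao-hardness} computes $C$ exactly in polynomial time for binary
unit-weight inputs. \citet{gopalan-hu-rothblum} study the complexity of testing
multiclass calibration.

Our one substantial external tool is the transference theorem of
\citet{banaszczyk}. The cell parameter in Section~\ref{sec:rounding} is a
relative of the smallest denominators and minimal resonance orders studied by
\citet{marklof-a,marklof-b}. Dyadic transport estimates are standard; see
\citet{weed-bach}. Lemma~\ref{lem:labels} uses a greedy form of the chairman
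assignment problem \citep{tijdeman} and a short-path estimate of the kind
proved by \citet{few}. We prove the versions we need.

\section{Model and Main Results}\label{sec:model}

Fix $K\geq2$ and put $d=K-1$. Let $\Sigma\subset\R^K$ be the probability
simplex, with vertices $e_1,\ldots,e_K$. An input consists of outcomes
$x\in[K]^T$, also called labels, and forecasts $p\in\Sigma^T$. Costs are
measured in the total variation norm $\norm v=\frac12\norm v_1$, in which
$\Sigma$ has diameter one. For $K=2$ this identifies $\Sigma$ isometrically
with $[0,1]$, and we recover exactly the model of \citet{wang-yang}.

Write $\bar v\in\R^d$ for the first $d$ coordinates of $v\in\R^K$. If the
coordinates of $v$ sum to zero, then
\begin{equation}\label{eq:norms}
 \norm{\bar v}_\infty\leq\norm v\leq\norm{\bar v}_1\leq2\norm v.
\end{equation}
For $z\in\Z^K_{\geq0}$ put $|z|=\sum_yz_y$. If $|z|=n\geq1$, we call $z/n$ a
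\emph{rational point of denominator $n$}. It need not be in lowest terms.

\begin{definition}[Deterministic repair]
A sequence $q\in\Sigma^T$ is calibrated for $x$ if
$\sum_{t:q_t=\alpha}(e_{x_t}-\alpha)=0$ for all $\alpha\in\Sigma$. The
distance $C=\CalDist(x,p)$ is the minimum of $\sum_t\norm{p_t-q_t}$ over such
sequences.
\end{definition}

We call the samples sharing one destination a \emph{group}. The destination of
a group of size $n$ is a rational point of denominator $n$.

\begin{definition}[Fractional repair]
Finitely supported distributions $D_1,\ldots,D_T$ on $\Sigma$ are calibrated
for $x$ if $\sum_tD_t(\alpha)(e_{x_t}-\alpha)=0$ for all $\alpha$. The distance
$L=\LowerCalDist(x,p)$ is the infimum of
$\sum_{t,\alpha}D_t(\alpha)\norm{p_t-\alpha}$ over such families.
\end{definition}

Clearly $0\leq L\leq C\leq T$. Set
\begin{equation}\label{eq:gamma}
 \gamma_K=\frac K{K^2-1}=\frac12\Bigl(\frac1{K-1}+\frac1{K+1}\Bigr),\qquad
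 \Phi_K(T,m)=\begin{cases}\ln(\e+T/m^{3/2}),&K=2,\\
 T^{1-1/d},&K\geq3.\end{cases}
\end{equation}

\begin{theorem}[Length-dependent gap for every number of outcomes]
\label{thm:length}
There are absolute constants $c,c'>0$ such that, for all integers $K,T\geq2$,
\[
 c\,T^{1-\gamma_K}\leq\Delta^K_T\leq c'\,T^{1-\gamma_K}.
\]
\end{theorem}

\begin{theorem}[Sharp joint order]\label{thm:joint}
For every $K\geq2$ there are constants $c_K,c_K'>0$ such that, for all integers
$T,m\geq2$,
\[
 c_K\Psi\leq\Delta^K_{T,m}\leq c_K'\Psi,\qquad
 \Psi:=\min\Bigl\{m,\ \sqrt{m\,\Phi_K(T,m)},\ T^{1-\gamma_K}\Bigr\}.
\]
\end{theorem}

The lower bounds are proved in Sections~\ref{sec:length-lower}
and~\ref{sec:joint-lower}, and the upper bounds in Section~\ref{sec:upper}.
In the excluded cases $T=1$ and $m=1$ the gap is zero: there is a single
forecast, and by convexity it is optimal to send all mass to the mean outcome.
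Below, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $K$.
These symbols are not used in the proof of Theorem~\ref{thm:length}.

Adding an unused outcome, with forecast probability zero, changes neither
distance, because calibration makes the new coordinate vanish at every
destination. Thus $\Delta^K_{T,m}$ is nondecreasing in $K$, as well as in $m$.
A two-forecast example (Lemma~\ref{lem:small}) then gives
\begin{equation}\label{eq:constant}
 \Delta^K_{T,m}\geq1/12\qquad(K,T,m\geq2).
\end{equation}

We also need a transport description of the distances. Measures on $\Sigma$ are
always nonnegative with finite support. For measures of equal mass, $W$ is the
unnormalized optimal transport cost for $\norm\cdot$. Define
\[
 \mu_y(\{q\})=q_y\,\mu(\{q\}),\quad b(\mu)=\sum_q\mu(\{q\})\,q,\quad
 \sigma_y=\sum_{t:x_t=y}\delta_{p_t},\quad S=\sum_te_{x_t}.
\]
When $b(\mu)=S$, the measure $\mu$ has mass $T$, and we put
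$F(\mu)=\sum_yW(\sigma_y,\mu_y)$. Call $\mu$ \emph{integral} if
$\mu=\sum_i|z_i|\delta_{z_i/|z_i|}$ for some nonzero $z_i\in\Z^K_{\geq0}$. Then
\begin{equation}\label{eq:transport}
 L=\inf\{F(\mu):b(\mu)=S\},\qquad
 C=\min\{F(\mu):b(\mu)=S,\ \mu\text{ integral}\}.
\end{equation}
Indeed, a fractional repair with destination measure $\mu$ amounts to a
coupling of $\sigma_y$ with $\mu_y$ for each $y$. A deterministic repair has an
integral destination measure. Conversely, if $\mu$ is integral, each of these
transportation problems has integer marginals. It therefore has an integer
optimal solution, which assigns whole samples.

\section{A Length-Dependent Lower Bound}\label{sec:length-lower}

Any forecasts can be given outcomes that make fractional repair cheap. It then
suffices to find forecasts for which deterministic repair is expensive whatever
the outcomes are.

\begin{lemma}[Outcomes for prescribed forecasts]\label{lem:labels}
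If $p\in\Sigma^T$ takes at most $P$ values, then some $x\in[K]^T$ satisfies
$\LowerCalDist(x,p)\leq33dP^{1-1/d}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:elementary}(b), we may order the samples so that
$\sum_{t<T}\norm{p_{t+1}-p_t}\leq8P^{1-1/d}$. Start with $E_0=0$. Let $x_t$
index a largest coordinate of $E_{t-1}+p_t$, and put
$E_t=E_{t-1}+p_t-e_{x_t}$. The chosen coordinate is positive, since the
coordinates of $E_{t-1}+p_t$ sum to one. By induction, all coordinates of $E_t$
exceed $-1$. They sum to zero, so $\norm{E_t}\leq d$.

Within the vectors $p_t$, move probability from the coordinates where $E_T$ is
positive to those where it is negative, until the discrepancy is removed. This
is possible because $(E_T)_y\leq\sum_tp_{t,y}$. We obtain $p'_t\in\Sigma$ with
$\sum_tp'_t=S$ and $\sum_t\norm{p'_t-p_t}=\norm{E_T}\leq d$. The partial sums
$E'_t=\sum_{i\leq t}(p'_i-e_{x_i})$ then satisfy $\norm{E'_t}_1\leq4d$.

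For each $y$, couple $\sigma_y$ to $\sum_tp'_{t,y}\delta_{p_t}$ monotonically
in the index $t$. This coupling sends mass $|E'_{t,y}|$ across the step between
$t$ and $t+1$. The total cost over all labels is at most
\[
 \sum_{t<T}\norm{E'_t}_1\norm{p_{t+1}-p_t}\leq32dP^{1-1/d}.
\]
Finally move the unit mass with index $t$ from $p_t$ to $p'_t$, at total cost
at most $d$. Hence $F(\sum_t\delta_{p'_t})\leq33dP^{1-1/d}$.
\end{proof}

\begin{lemma}[Separated forecasts that avoid rational points]
\label{lem:separated}
Let $N,P$ be positive integers with $T\leq NP$, and let $s>0$. Suppose that $P$
points of $\Sigma$ have pairwise distances at least $2s$, and that each is at
distance at least $s$ from all rational points of denominator at most $2N$.
Then
\[
 \Delta^K_{T,P}\geq sT/2-33dP^{1-1/d}.
\]
\end{lemma}

\begin{proof}
Form $T$ forecasts by using each point at most $N$ times, and choose outcomes
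by Lemma~\ref{lem:labels}. In a group of size $n\leq2N$, every member moves at
least $s$. Now suppose $n>2N$. At most one of the $P$ points is at distance
less than $s$ from the destination, so at least $n-N>n/2$ members move at least
$s$. Adding over groups gives $C\geq sT/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:length}]
Put $u=T^{1/(K+1)}$ and $u_0=2^{20}$. First suppose that $u\geq u_0$, and take
\[
 N=\lceil Ku\rceil,\qquad P=\lceil u^K/K\rceil,\qquad
 s=\tfrac18(12u)^{-K/d}.
\]
Then $T\leq NP$ and $P\leq2u^K/K\leq u^K$. The number of rational points of
denominator at most $2N$ is at most
\[
 \binom{2N+K}K\leq\bigl(\e(2u+2)\bigr)^K\leq(11u)^K.
\]
Lemma~\ref{lem:elementary}(a) supplies at least $(12u)^K$ points with pairwise
distances at least $2s$. Each rational point is at distance less than $s$ from
at most one of them. Deleting those leaves at least $u^K\geq P$ points, so
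Lemma~\ref{lem:separated} applies.

Since $u^{K/d}=T^{\gamma_K}$ and $K/d\leq2$, we have
$sT/2\geq T^{1-\gamma_K}/2304$. Since $K^{1/d}\leq2$, we also have
$33dP^{1-1/d}\leq132u^{K-K/d}=132\,T^{1-\gamma_K}/u$. Therefore
\begin{equation}\label{eq:large-T}
 \Delta^K_T\geq T^{1-\gamma_K}/4608\qquad(T\geq u_0^{K+1}).
\end{equation}

If $u_0^3\leq T<u_0^{K+1}$, choose $2\leq K'<K$ with
$u_0^{K'+1}\leq T<u_0^{K'+2}$. We have $(K'+2)\gamma_{K'}\leq3$, so
\eqref{eq:large-T} gives $\Delta^K_T\geq\Delta^{K'}_T\geq T/(4608u_0^3)$. If
$2\leq T<u_0^3$, the same bound follows from~\eqref{eq:constant}. Thus
$c=1/(4608u_0^3)$ works for all $K$ and $T$.
\end{proof}

\section{Joint Lower Bounds}\label{sec:joint-lower}

When few forecasts are allowed, each must carry more mass. We place them close
to rational hyperplanes with small coefficients, where the regions free of
rational points are unusually wide. By~\eqref{eq:constant}, it suffices to
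prove $\Delta^K_{T,m}\gtrsim\Psi$ when $\Psi$ exceeds a constant depending on
$K$. We assume this throughout the section.

\subsection{Two Outcomes}

Here we identify $\Sigma$ with $[0,1]$.

\begin{lemma}[Many centers with many scales]\label{lem:binary}
If positive integers $k,\ell$ satisfy $k^2\ell+1\leq m$ and $k^32^\ell\leq T$,
then $\Delta^2_{T,m}\geq k\ell/96-33$.
\end{lemma}

\begin{proof}
Call a fraction in $[0,1]$ with denominator at most $k$ a center. Distinct
centers are at least $k^{-2}$ apart. By Lemma~\ref{lem:elementary}(c), the
number of positive centers lies between $k^2/4$ and $k^2$. For each positive
center $a$ and each $0\leq j<\ell$, create $k2^j$ samples with
\[
 \text{center }a,\qquad\text{offset }\eps_t=\frac1{24k^22^j},\qquad
 \text{forecast }p_t=a-\eps_t.
\]
This uses at most $k^32^\ell$ samples. Give all remaining samples center,
offset, and forecast zero. There are at most $m$ distinct forecasts, and
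$\sum_t\eps_t\geq k\ell/96$. Summing a geometric series shows that, for each
center $a$ and each $s>0$,
\begin{equation}\label{eq:offset-count}
 \#\{t:t\text{ has center }a,\ \eps_t>s\}\leq\frac1{12ks}.
\end{equation}

Choose outcomes by Lemma~\ref{lem:labels}, so that $L\leq33$. It remains to
show that every group costs at least the sum of its offsets. Let the group have
size $n$ and destination $q$. Let $a$ be a center nearest to $q$, and put
$\eta=|q-a|$. If $\eta\geq1/(12k^2)$, every member costs at least
$\eta-\eps_t\geq\eps_t$.

Suppose that $\eta<1/(12k^2)$. A member whose center is not $a$ costs at least
$k^{-2}-\eta-\eps_t\geq\eps_t+\eta/2$. If $\eta=0$, a member with center $a$
costs exactly $\eps_t$, and we are done. If $\eta>0$, then $\eta\geq1/(kn)$,
because $q$ has denominator $n$. By~\eqref{eq:offset-count}, at most
$1/(3k\eta)\leq n/3$ members have center $a$ and offset greater than $\eta/4$.
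Each of these costs at least $\eps_t-\eta$. The other members with center $a$
cost at least $\eta-\eps_t\geq\eps_t+\eta/2$. The group cost minus the sum of
its offsets is therefore at least $-\eta n/3+(\eta/2)(2n/3)=0$.
\end{proof}

Put $m'=\min\{m,T^{2/3}\}$ and $\Phi'=\Phi_2(T,m')\geq1$. For either value of
$m'$ we have $\min\{m',\sqrt{m'\Phi'}\}\geq\Psi$. In particular we may assume
$m'\geq4$, so that
\[
 \ell=\bigl\lfloor\min\{\Phi',m'/4\}\bigr\rfloor,\qquad
 k=\bigl\lfloor\sqrt{m'/(4\ell)}\bigr\rfloor
\]
are positive integers. They satisfy $k^2\ell+1\leq m'/4+1\leq m$ and
\[
 k^32^\ell\leq\frac{(m')^{3/2}}8\Bigl(\e+\frac T{(m')^{3/2}}\Bigr)
 \leq\frac{(\e+1)T}8\leq T.
\]
Moreover $\ell\geq\min\{\Phi',m'\}/8$, so
$k\ell\geq\sqrt{m'\ell}/4\geq\Psi/12$. Lemma~\ref{lem:binary} gives
$\Delta^2_{T,m}\geq\Psi/1152-33$. This proves the lower bound in
Theorem~\ref{thm:joint} for $K=2$.

\subsection{Three or More Outcomes}

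Let $d\geq2$. For $\xi\in[0,1]^d$, let $q(\xi)\in\Sigma$ be the point whose
first $d$ coordinates are $\xi/d$.

\begin{lemma}[Slabs free of rational points]\label{lem:slabs}
Let $h,N$ be positive integers with $h^d\leq N$. There is a set
$A\subseteq[0,1]^d$ of volume at least $h^d/(32N)$ such that, for all
$\xi\in A$ and all rational points $z/n$ with $n\leq2N$,
\[
 \norm{q(\xi)-z/n}\geq\frac1{16dhN}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the set of vectors in $[h]^d$ whose coordinates have greatest common
divisor one. Lemma~\ref{lem:elementary}(c) gives $h^d/2\leq|V|\leq h^d$. Define
\[
 A_w=\Bigl\{\xi\in[0,1]^d:w\cdot\xi\in\Z+\Bigl[\frac1{8N},\frac1{4N}\Bigr]
 \Bigr\},\qquad A=\bigcup_{w\in V}A_w.
\]
Each $A_w$ has volume $1/(8N)$. Distinct $w,w'\in V$ are linearly independent.
Hence $\xi\mapsto(w\cdot\xi,w'\cdot\xi)$ is a surjective homomorphism from
$\R^d/\Z^d$ to $\R^2/\Z^2$, and it carries uniform measure to uniform measure.
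So $A_w\cap A_{w'}$ has volume $(8N)^{-2}$. With $\theta=|V|/(8N)\leq1$,
inclusion--exclusion shows that $A$ has volume at least
$\theta-\theta^2/2\geq\theta/2\geq h^d/(32N)$.

If $\xi\in A_w$ and $n\leq2N$, then $n\,w\cdot\xi\in\Z+[n/(8N),1/2]$. Since
$d\,w\cdot\bar z$ is an integer, \eqref{eq:norms} gives
\[
 \frac n{8N}\leq|w\cdot(n\xi-d\bar z)|
 \leq ndh\,\norm{\xi/d-\bar z/n}_1\leq2ndh\,\norm{q(\xi)-z/n}.\qedhere
\]
\end{proof}

Put $\Phi=T^{1-1/d}$ and $m'=\min\{m,T^{K/(K+1)}\}$. By~\eqref{eq:gamma},
$\sqrt{T^{K/(K+1)}\Phi}=T^{1-\gamma_K}\leq T^{K/(K+1)}$. It follows that
$\min\{m',\sqrt{m'\Phi}\}\geq\Psi$. Choose
\[
 P=\lfloor m'\rfloor,\quad N=\lceil T/P\rceil,\quad
 h_*=(PN^{1-d})^{1/(2d)},\quad h=\max\{1,\lfloor h_*\rfloor\},\quad
 s=\frac1{96dhN}.
\]
We have $T\leq NP\leq2T$ and $P\leq N^K$, and hence
\begin{equation}\label{eq:h-properties}
 h^d\leq N,\qquad h_*/2\leq h\leq P^{1/(2d)},\qquad h_*^2\leq P/\Phi.
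\end{equation}

Take $A$ from Lemma~\ref{lem:slabs}, and take a maximal subset of $q(A)$ with
pairwise distances at least $2s$. By maximality and~\eqref{eq:norms}, the cubes
of side $4ds$ centered at the preimages of its points cover $A$. Its size is
thus at least
\[
 \frac{h^d}{32N(4ds)^d}=\frac{(24h^2N)^d}{32N}
 \geq\frac{(6h_*^2N)^d}{32N}=\frac{6^dP}{32}\geq P.
\]
Lemma~\ref{lem:separated} and~\eqref{eq:h-properties} now give
\[
 \Delta^K_{T,m}\geq\frac P{384dh}-33dP^{1-1/d}
 \geq\frac Ph\Bigl(\frac1{384d}-33dP^{-1/(2d)}\Bigr).
\]
Also $P/h\geq\min\{P,\sqrt{P\Phi}\}\geq\Psi/2$. In particular $P\geq\Psi/2$, so
the factor in parentheses is at least $1/(768d)$ once $\Psi$ is large in terms
of $K$. This proves the lower bound in Theorem~\ref{thm:joint} for $K\geq3$.

\section{A Hierarchical Fractional-to-Deterministic Rounding}
\label{sec:rounding}

We first reduce the upper bounds to approximating one unlabeled measure by an
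integral measure. We then construct the approximation on a tree.

\subsection{Transfer and Compression}

\begin{lemma}[Transfer to an integral measure]\label{lem:transfer}
If $b(\mu)=S$ and $\nu$ is integral with mass $T$, then
$C\leq F(\mu)+4W(\mu,\nu)$.
\end{lemma}

\begin{proof}
Write $\nu=\sum_i|z_i|\delta_{z_i/|z_i|}$. The integer vector $b(\nu)-S$ has
coordinate sum zero, so $k=\norm{b(\nu)-S}$ is an integer. The triangle
inequality along an optimal coupling gives $k\leq W(\mu,\nu)$. If $k>0$, pick
$y,y'$ with $b(\nu)_y>S_y$ and $b(\nu)_{y'}<S_{y'}$. Some $z_i$ has a positive
$y$th coordinate; replace it by $z_i-e_y+e_{y'}$. This moves mass $|z_i|$
through distance $1/|z_i|$ and lowers $k$ by one. Repeating yields an integral
$\nu'$ with $b(\nu')=S$ and $W(\mu,\nu')\leq2W(\mu,\nu)$.

Let $\pi$ be an optimal coupling of $\mu$ and $\nu'$. For each label $y$, send
mass $\min\{q_y,q'_y\}\pi(q,q')$ from $q$ to $q'$. The total cost is at most
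$W(\mu,\nu')$. The unsent mass, summed over labels, is
$\sum_{q,q'}\pi(q,q')\norm{q-q'}=W(\mu,\nu')$. Since $\mu_y$ and $\nu'_y$ have
equal mass, it can be matched within each label, at cost at most one per unit.
Thus $\sum_yW(\mu_y,\nu'_y)\leq2W(\mu,\nu')$, and~\eqref{eq:transport} gives
$C\leq F(\nu')\leq F(\mu)+4W(\mu,\nu)$.
\end{proof}

\begin{lemma}[Support compression]\label{lem:compression}
If $p$ takes at most $m$ values, the infimum for $L$ in~\eqref{eq:transport}
may be restricted to measures with at most $Km$ atoms.
\end{lemma}

\begin{proof}
There are at most $Km$ types $(p_t,x_t)$. Given a fractional repair, let $v_q$
be the vector of masses that destination $q$ receives from the types, and let
$c_q$ be the cost of this shipment. Minimize $\sum_q\theta_qc_q$ subject to
$\theta\geq0$ and $\sum_q\theta_qv_q=\sum_qv_q$. The all-one vector is feasible
and the objective is nonnegative. So there is a basic optimal solution, which
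has at most $Km$ positive entries. Scaling $v_q$ preserves calibration at $q$.
Dividing the scaled shipments equally among the samples of each type gives a
fractional repair of no greater cost.
\end{proof}

\subsection{Integer Packets}

We use the following result of \citet{banaszczyk}. \emph{If
$\Lambda\subset\R^K$ is a full-rank lattice and every nonzero vector of its
dual has Euclidean length at least $\omega$, then every point of $\R^K$ is
within Euclidean distance $K/(2\omega)$ of $\Lambda$.}

For $\xi\in[0,1]^d$ and $0<r\leq1$, define
\[
 \omega(\xi,r)=\min_{w\in\Z^d\setminus\{0\}}
 \max\Bigl\{\norm w_\infty,\ \frac{\dist(w\cdot\xi,\Z)}r\Bigr\}.
\]
Clearly $\omega(\xi,r)\geq1$. Taking $w$ to be a coordinate vector shows that
$\omega(\xi,r)\leq1/r$.

\begin{lemma}[Packet extraction]\label{lem:packet}
Let $q\in\Sigma$, $0<r\leq1$, and $\rho=K^2/\omega(\bar q,r)$. For every real
$M\geq0$ there is $z\in\Z^K_{\geq0}$ with
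\[
 0\leq M-|z|\leq\rho/r,\qquad \bigl\lVert z-|z|q\bigr\rVert\leq\rho.
\]
\end{lemma}

\begin{proof}
If $M\leq\rho/r$, take $z=0$. Otherwise write $\omega=\omega(\bar q,r)$ and
consider the following lattice and its dual:
\begin{align*}
 \Lambda&=\{(u-n\bar q,\ rn):u\in\Z^d,\ n\in\Z\},\\
 \Lambda^*&=\{(w,\ (w\cdot\bar q+k)/r):w\in\Z^d,\ k\in\Z\}.
\end{align*}
Every nonzero dual vector has length at least $\omega$. For $w\neq0$ this is
the definition of $\omega$, and for $w=0$ it follows from $\omega\leq1/r$. Put
$\tau=K/(2\omega)$. Some point $(u-n\bar q,rn)\in\Lambda$ lies within $\tau$ of
$(0,rM-\tau)$. Then $0\leq M-n\leq2\tau/r\leq\rho/r$, and in particular $n>0$.
The integer vector $z=(u,n-\sum_iu_i)$ has coordinate sum $n$, and
\[
 \norm{z-nq}\leq\norm{u-n\bar q}_1\leq\sqrt d\,\tau\leq\rho.
\]

Suppose that some $z_y$ is negative. Then another coordinate satisfies
$z_{y'}>nq_{y'}\geq0$. Replace $z$ by $z+e_y-e_{y'}$. This lowers $|z_y-nq_y|$
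by one and raises $|z_{y'}-nq_{y'}|$ by at most one. It also preserves the
coordinate sum and reduces the total negative part by one. Finitely many such
steps give the required vector.
\end{proof}

\subsection{Rounding on a Tree}

For each $r=2^{-j}$, $j\geq0$, partition $[0,1]^d$ into dyadic cubes of side
$r$. The cubes are half-open, except along the upper faces of $[0,1]^d$. A
\emph{cell} is a cube $Q$ that contains $\bar q$ for some $q\in\Sigma$; we then
also write $q\in Q$. Let $r_Q$ be its side length, and put
$\omega(Q)=\inf_\xi\omega(\xi,r_Q)\geq1$, where $\xi$ ranges over the cube.

The lower corner of a cell $Q$ equals $\bar a_Q$ for a point $a_Q\in\Sigma$,
its \emph{anchor}. By~\eqref{eq:norms}, $a_Q$ is within $dr_Q$ of every
$q\in Q$, and within $dr_Q$ of the anchor of the parent cell. The root
$[0,1]^d$ has anchor $e_K$.

\begin{lemma}[Cell counting bounds]\label{lem:cells}
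For $h>0$, at most $(4h)^Kr^{1-d}$ cells of side $r$ satisfy $\omega(Q)<h$.
Any family $\mathcal Q$ of $n$ cells of side $r$ satisfies
\begin{equation}\label{eq:cell-sum}
 \sum_{Q\in\mathcal Q}\frac1{\omega(Q)}\leq8\,n^{d/K}r^{(1-d)/K}.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim we may assume $h>1$. If $\omega(Q)<h$, there is a nonzero
$w\in\Z^d$ with $\norm w_\infty<h$ and $\dist(w\cdot\xi,\Z)<hr$ at some point
of the cube. Then $\dist(w\cdot\xi,\Z)<Khr$ throughout the cube. For fixed $w$,
this last inequality holds on a subset of $[0,1]^d$ of volume at most $2Khr$.
Up to sign there are at most $(3h)^d/2$ choices of $w$. Dividing by the volume
$r^d$ of a cube bounds the count by $K3^dh^Kr^{1-d}\leq(4h)^Kr^{1-d}$.

List the values of $\omega$ on $\mathcal Q$ as
$\omega_1\leq\cdots\leq\omega_n$. Letting $h\downarrow\omega_i$ gives
$1/\omega_i\leq4(r^{1-d}/i)^{1/K}$. Now use
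$\sum_{i\leq n}i^{-1/K}\leq(K/d)n^{d/K}\leq2n^{d/K}$.
\end{proof}

A \emph{tree} is a finite family $\mathcal T$ of cells obtained from the root
by repeatedly choosing a leaf and adding all its children that are cells. Each
$q\in\Sigma$ lies in exactly one leaf, which we denote by $Q(q)$.

\begin{lemma}[Tree rounding]\label{lem:tree}
For every tree $\mathcal T$ and every measure $\mu$ of integer mass $T$, there
is an integral $\nu$ of mass $T$ with
\begin{equation}\label{eq:tree}
 W(\mu,\nu)\leq\sum_{q:\mu(\{q\})>0}
 \min\Bigl\{d\,r_{Q(q)}\,\mu(\{q\}),\ \frac{K^3}{\omega(Q(q))}\Bigr\}
 +\sum_{Q\in\mathcal T}\frac{K^3}{\omega(Q)}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the following operation on mass $M$ located at $q\in Q$. Take $z$ from
Lemma~\ref{lem:packet} with $r=r_Q$. If $z\neq0$, move mass $|z|$ permanently
to $z/|z|$, at cost at most $\rho$. Move the remaining mass, which is at most
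$\rho/r_Q$, to a prescribed point within $dr_Q$ of $q$. The whole operation
costs at most $(1+d)\rho\leq K^3/\omega(Q)$.

First treat each atom of $\mu$. Either move it entirely to the anchor of its
leaf, or apply the operation and send the remainder to that anchor. The cheaper
choice gives the first sum in~\eqref{eq:tree}. Next treat the cells other than
the root in order of increasing side length. Apply the operation to the total
mass delivered to the cell, which sits at its anchor, and deliver the remainder
to the parent. These costs are covered by the second sum.

All permanent deposits have integer mass. The mass delivered to the root is
therefore a nonnegative integer. It sits at the vertex $e_K$, so the final
measure is integral.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

A complete tree gives the length-dependent bound. A tree adapted to the measure
gives the joint bound.

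\subsection{The Length-Dependent Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:length}]
Put $B=2^{24}$ and $\beta=d-1/K=(d^2+d-1)/K$. Then $\beta\geq d/2$ and
$\beta+1=1/\gamma_K$. If $T^{\gamma_K}<2B$, we simply use
$C-L\leq T\leq2BT^{1-\gamma_K}$. Otherwise choose an integer $J\geq0$ for which
$R=2^J/d$ satisfies
\[
 1\leq\frac{T^{\gamma_K}}{2B}<R\leq\frac{T^{\gamma_K}}B.
\]
Let $\mathcal T$ consist of all cells of side at least $2^{-J}$, and let $n_j$
be the number of cells of side $2^{-j}$. Counting anchors gives
\[
 n_J\leq\binom{2^J+d}d\leq\bigl(\e(R+1)\bigr)^d\leq(6R)^d.
\]
The quantities $n_j^{d/K}2^{j(d-1)/K}$ grow by a factor of at least $2^{1/3}$
at each step. For $d=1$ this holds because $n_j=2^j$. For $d\geq2$ it holds
because $n_j$ is nondecreasing and $(d-1)/K\geq1/3$. Their sum over $j\leq J$
is thus at most five times the last term, and~\eqref{eq:cell-sum} yields
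\[
 \sum_{Q\in\mathcal T}\frac{K^3}{\omega(Q)}
 \leq40K^3(6R)^{d^2/K}(dR)^{(d-1)/K}
 \leq40K^46^dR^\beta\leq(BR)^\beta.
\]
The last step uses $K\leq2^d$, which gives $40K^46^d\leq3840^d\leq B^{d/2}$.

For any $\mu$ with $b(\mu)=S$, the first sum in~\eqref{eq:tree} is at most
$d2^{-J}T=T/R$. So some integral $\nu$ of mass $T$ satisfies
\[
 W(\mu,\nu)\leq T/R+(BR)^\beta\leq(2B+1)T^{1-\gamma_K}.
\]
Apply Lemma~\ref{lem:transfer} and take the infimum over $\mu$. The theorem
holds with $c'=4(2B+1)$.
\end{proof}

\subsection{The Joint Bound}

\begin{lemma}[Adaptive stopping]\label{lem:stopping}
Every input with at most $m$ distinct forecasts satisfies $C-L\lesssim m$. For
every real $h\geq1$ it also satisfies
\begin{equation}\label{eq:tradeoff}
 C-L\lesssim\frac mh+
 \begin{cases}h\ln(\e+T/h^3),&K=2,\\ hT^{1-1/d},&K\geq3.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:transfer} and~\ref{lem:compression}, it suffices to find an
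integral measure within the stated distance of any $\mu$ with mass $T$ and at
most $Km$ atoms. Starting at the root, subdivide a cell $Q$ exactly when
\begin{equation}\label{eq:split}
 \omega(Q)<h\qquad\text{and}\qquad r_Q\,\mu(Q)>1/h.
\end{equation}
Subdivided cells have side greater than $1/(Th)$, so this produces a finite
tree $\mathcal T$.

An atom in a leaf with $\omega(Q)\geq h$ contributes at most $K^3/h$ to the
first sum in~\eqref{eq:tree}. In any other leaf, all atoms together contribute
at most $d\,r_Q\mu(Q)\leq d/h\leq d/\omega(Q)$. Lemma~\ref{lem:tree} therefore
gives
\begin{equation}\label{eq:adaptive}
 W(\mu,\nu)\lesssim\frac mh+\sum_{Q\in\mathcal T}\frac1{\omega(Q)}.
\end{equation}
For $h=1$ the root is not subdivided, and we obtain the bound $C-L\lesssim m$.

For general $h$, let $n(r)$ count the cells of side $r$ in $\mathcal T$. For
$r<1$, each has a parent of side $2r$ satisfying~\eqref{eq:split}. By
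Lemma~\ref{lem:cells}, the first condition allows at most $(4h)^K(2r)^{1-d}$
such parents. The second allows at most $2Thr$. Each parent has at most $2^d$
children, so
\[
 n(r)\lesssim\min\{r^{-d},\ h^Kr^{1-d},\ Thr\}.
\]
This also holds for $r=1$. Substituting in~\eqref{eq:cell-sum} gives
\begin{equation}\label{eq:level}
 \sum_{Q\in\mathcal T:\,r_Q=r}\frac1{\omega(Q)}\lesssim
 \min\bigl\{r^{-d+1/K},\ h^dr^{1-d},\ (Th)^{d/K}r^{1/K}\bigr\}.
\end{equation}

Suppose $d\geq2$. At $r_*=hT^{-1/d}$, the second and third terms
in~\eqref{eq:level} both equal $hT^{1-1/d}$. Use the second for $r\geq r_*$ and
the third for $r<r_*$. Both sums over dyadic $r$ are geometric, so their total
is $\lesssim hT^{1-1/d}$.

Suppose $d=1$. The minimum in~\eqref{eq:level} is then
$\min\{r^{-1/2},h,\sqrt{Thr}\}$. The scales $r\geq h^{-2}$ contribute $O(h)$ in
total, and so do the scales $r\leq h/T$. There are $O(\ln(\e+T/h^3))$ other
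dyadic scales, and each contributes $O(h)$. Inserting these estimates
in~\eqref{eq:adaptive} proves~\eqref{eq:tradeoff}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:joint}]
The terms $m$ and $T^{1-\gamma_K}$ come from Lemma~\ref{lem:stopping} and
Theorem~\ref{thm:length}. Write $\Phi=\Phi_K(T,m)\geq1$. If $m<\Phi$, then
$C-L\lesssim m\leq\sqrt{m\Phi}$. Otherwise take $h=\sqrt{m/\Phi}\geq1$
in~\eqref{eq:tradeoff}. For $K\geq3$, both terms equal $\sqrt{m\Phi}$. For
$K=2$ we have
\[
 \ln(\e+T/h^3)=\ln\bigl(\e+\Phi^{3/2}T/m^{3/2}\bigr)
 \leq\Phi+\tfrac32\ln\Phi\leq\tfrac52\Phi,
\]
and again $C-L\lesssim\sqrt{m\Phi}$.
\end{proof}

\section{Discussion and Limitations}

After normalization, the largest error from replacing $C/T$ by $L/T$ is
$\Theta(T^{-\gamma_K})$. The constants are absolute and
$1/K\leq\gamma_K\leq4/(3K)$. Hence, when $K$ may grow with $T$, this error
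tends to zero if and only if $K=o(\ln T)$.

Theorem~\ref{thm:joint} also shows when the sparse comparison $C\leq L+O_K(m)$
has the right order. For two outcomes this requires length exponential in $m$.
For fixed $K\geq3$, length of order $m^{(K-1)/(K-2)}$ is necessary and
sufficient. With three outcomes, for instance, the gap has order $m$ for
$2\leq m\leq T^{1/2}$, order $m^{1/2}T^{1/4}$ for $T^{1/2}\leq m\leq T^{3/4}$,
and order $T^{5/8}$ for larger $m$.

These results identify orders of growth. We have not optimized constants, and
for $\Delta^2_T$ the numerical constants of \citet{wang-yang} are better than
ours. We do not determine how the constants in Theorem~\ref{thm:joint} depend
on $K$, or whether $\Delta^K_T/T^{1-\gamma_K}$ converges. For fixed $K$, our
proofs use the total variation cost and unit weights. They give no running-time
guarantee and no bound for online forecasting.

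\appendix
\section{Elementary Estimates and a Constant Gap}

\begin{lemma}[Packing, paths, and primitive vectors]\label{lem:elementary}
\leavevmode
\begin{enumerate}
\item[(a)] For $s>0$, the simplex contains at least $(8s)^{-d}$ points with
pairwise distances at least $2s$.
\item[(b)] Any $P$ points of $\Sigma$ lie on a path of length at most
$8P^{1-1/d}$.
\item[(c)] For integers $n\geq2$ and $h\geq1$, at least half of the vectors in
$[h]^n$ have coordinates with greatest common divisor one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a maximal such set and project to the first $d$ coordinates.
By~\eqref{eq:norms}, the $\ell_1$ balls of radius $4s$ about its points cover
the projected simplex. Each ball has volume $(8s)^d/d!$, and the projected
simplex has volume $1/d!$.

(b) For $d=1$, sort the points. Let $d\geq2$. If $j$ points $q_i$ have pairwise
distances greater than $s$, where $0<s\leq1$, then the sets $q_i+s\Sigma$ are
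disjoint subsets of $(1+s)\Sigma$. Comparing volumes gives $j\leq(2/s)^d$. So
among any $j\geq2$ points, some two are within $2j^{-1/d}$. Remove one of these
two, order the others inductively, and reinsert the removed point next to its
partner. The length grows by at most $4j^{-1/d}$. Finally,
$\sum_{j\leq P}4j^{-1/d}\leq8P^{1-1/d}$.

(c) At most $(h/k)^n$ vectors have all coordinates divisible by $k$. Summing
over $k=2$ and odd $k\geq3$ bounds the proportion with a common factor by
$1/4+(\pi^2/8-1)<1/2$.
\end{proof}

\begin{lemma}[Two forecasts at every length]\label{lem:small}
For every $T\geq2$, we have $\Delta^2_{T,2}\geq1/12$.
\end{lemma}

\begin{proof}
Use outcomes $\{0,1\}$ and forecasts in $[0,1]$. For $T=2$, give outcomes $0,1$
the forecasts $1/4,3/4$. Both partitions cost $1/2$. Exchanging mass $1/4$
between the two samples is calibrated and costs $1/4$.

For $T\geq3$, place $T-2$ zeros at $a=1/(2T)$, and place one sample of each
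outcome at $a+1/4$. Put $\theta=(T-2)a$. Every deterministic destination is
either zero or at least $1/T$, so $C\geq\theta$. Now move mass $\theta$ of the
sample with outcome one down to $a$, and mass $\theta$ of a zero at $a$ up to
$a+1/4$. The two locations then have means $a$ and $(1-\theta)/2=a+1/4$. Thus
$L\leq\theta/2$, and $C-L\geq\theta/2\geq1/12$.
\end{proof}

\end{document}
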